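\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\W{\mathcal{W}}
\def\relu{\mathrm{ReLU}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\bf\large The exact width of shallow neural networks on expanding domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many neurons a shallow network needs to approximate a given function $f\in L^p(\RR^n)$, $n\ge2$, on the cube $[-R,R]^n$ as $R\to\infty$. For ReLU networks with unrestricted weights, every nonzero $f$ and every accuracy below $\|f\|_p$, the least width has exact order $R^{\alpha}$, where $\alpha=n-\frac32+\frac1p$ for $1\le p\le2$, $\alpha=\frac{2n}p-1$ for $2\le p\le n$, and $\alpha=\frac{n-1}{p-1}$ for $n\le p<\infty$. We also prove that for $p\ge2$ the order is the same for monotone sigmoid, ELU, Softplus and LeakyReLU networks, and that no activation function does better. For $p<2$ the activation function matters: the exponent is $n-1$ for logistic and Softplus networks, and $n-1+\frac{2/p-1}{k+1}$ for $\relu^k$ networks. Since a ReLU network of depth 3 needs a number of neurons independent of $R$, these results give the exact order of the benefit of a second hidden layer for every target function.
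\end{abstract}

\section{Introduction}
By the theorem of Cybenko \cite{Cybenko} and its successors (see \cite{Pinkus}), one hidden layer is enough for approximation on any bounded cube. Wang and Qu \cite{WQ} showed that the usual shallow networks remain dense in $L^p(\RR\times[0,1]^{n-1})$ for $p\ge2$, but express no nonzero function in $L^p(\RR^n)$ when $n\ge2$. They also showed that ReLU networks of depth 3 are dense in $L^p(\RR^n)$. Thus shallow networks succeed on every cube $[-R,R]^n$ and fail in the limit. These qualitative statements leave open what the failure costs on a large bounded domain.

In this paper, we compute that cost. Fix $f\in L^p(\RR^n)$ and $0<\epsilon<\|f\|_p$, and let $\W(R)$ be the least width of a shallow network that is within $\epsilon$ of $f$ in $L^p([-R,R]^n)$. For ReLU networks we prove
\begin{align*}
\W(R)\asymp
\begin{cases}
R^{\,n-3/2+1/p}, & 1\le p\le2,\\
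R^{\,2n/p-1}, & 2\le p\le n,\\
R^{\,(n-1)/(p-1)}, & n\le p<\infty.
\end{cases}
\end{align*}
There are no logarithmic losses, no assumptions on the weights, and no regularity assumptions on $f$. In the case $p\ge2$, all the usual activation functions attain this order (Theorem \ref{upper2}), and even sums of arbitrary ridge functions cannot improve it (Theorem \ref{lowerridge}). In the case $p<2$, logistic and Softplus networks need only $R^{n-1+o(1)}$ neurons (Theorem \ref{upper1}), while the corner of ReLU forces the additional factor $R^{1/p-1/2}$ (Theorem \ref{lowerrelu}). The complete statement is Theorem \ref{main}.

In the literature, the difficulty of localizing with one hidden layer goes back to Chui, Li and Mhaskar \cite{CLM}. Several other results are close to ours. Shallow networks approximate functions vanishing at infinity uniformly on $\RR^n$, so the width stays bounded for $p=\infty$ \cite{Ito}, \cite{Nuland}. The weight norm of shallow bump functions is studied in \cite{Woj}, and rates for depth 3 in $L^p(\RR^n)$ are given in \cite{NWNG}. Worst-case rates over smoothness classes on a fixed domain are obtained in \cite{Maiorov}, \cite{GSSV} for ridge functions and in \cite{YWang} for ReLU networks; a worst-case bound gives no lower bound for a prescribed target. In $L^2$, the exponent $n-1$ is the one suggested by the Fourier argument of Eldan and Shamir \cite{ES} and by the results on radial functions in \cite{Osk}, \cite{KLM}. To our knowledge, the orders for $p\ne2$ are new. Table \ref{tab} places them next to the results of \cite{WQ}.

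\begin{table}[h]
\caption{Neurons needed for a fixed nonzero target and a fixed accuracy ($n\ge2$)}\label{tab}
\begin{center}\small
\begin{tabular}{llll}
Network & Function space & Neurons & Reference\\
\midrule
Shallow ReLU & $L^p(\RR^n)$ & impossible & \cite{WQ}\\
ReLU, depth 3 & $L^p([-R,R]^n)$ & $O(1)$ & \cite{WQ}\\
Shallow, admissible activation & $L^p([-R,R]^n)$, $p\ge n$ & $\asymp R^{(n-1)/(p-1)}$ & This paper\\
Shallow, admissible activation & $L^p([-R,R]^n)$, $2\le p\le n$ & $\asymp R^{2n/p-1}$ & This paper\\
Shallow logistic, Softplus & $L^p([-R,R]^n)$, $p<2$ & $R^{n-1+o(1)}$ & This paper\\
Shallow $\relu^k$ & $L^p([-R,R]^n)$, $p<2$ & $\asymp R^{n-1+(2/p-1)/(k+1)}$ & This paper
\end{tabular}
\end{center}
\end{table}

Most of the work concerns $p<2$. A ReLU network of optimal order uses about $R^{n-1}$ directions and $R^{1/p-1/2}$ biases in each. We place the directions on a grid, which concentrates the error on a small set and makes it cheap in $L^1$. For the lower bound, we construct a test function that annihilates a given network and is spread thinly at distance $R$ from the origin. Its tails could interact with very large weights, and we exclude this by an estimate valid for all ReLU networks (Lemma \ref{stab}). We do not track the dependence of the constants on $n$, $f$ and $\epsilon$. For $p<2$, we determine neither the factor $R^{o(1)}$ for smooth activations nor the exponent for ELU.

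Notations: $n\ge2$ and $d=n-1$; points of $\RR^n$ are written $x=(s,y)\in\RR\times\RR^d$ and frequencies $\xi=(\tau,\xi')$; $Q_R=[-R,R]^n$ and $\Omega_R=\RR\times[-R,R]^d$; $q$ is the exponent conjugate to $p$; $\|\cdot\|_p$ is the norm on the whole space; $\widehat u(\xi)=\int u(x)e^{-i\ip{x}{\xi}}dx$; $\delta$ is the Dirac mass; $I_E$ is the indicator of $E$; $\Delta^m_\varrho$ is the $m$-th forward difference with step $\varrho$. The positive constants $c,C$ may change from line to line, but never depend on $R$ or on the network. We write $\asymp$ for two-sided bounds with such constants, and $O(R^{-\infty})$ for a quantity that is $O(R^{-L})$ for every $L$.

\section{Neural networks}
\paragraph{Activation functions}
An activation function is a locally bounded Borel function $\phi:\RR\to\RR$. Our main examples are $\relu^k(t)=\max\{t,0\}^k$ with an integer $k\ge1$, the logistic function $1/(1+e^{-t})$, and $\mathrm{Softplus}(t)=\log(1+e^t)$. Sigmoids, ELU and LeakyReLU are defined as in \cite{WQ}.

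\paragraph{Shallow networks}
A shallow $\phi$ network of width $N$ is a function
\[
F(x)=\sum_{i=1}^Nc_i\,\phi(\ip{w_i}{x}+b_i)
\]
with arbitrary real parameters. We call $\phi$ \emph{admissible} if some shallow $\phi$ network on $\RR$ is bounded and integrable and has nonzero integral. The translates and dilates of such a network span a dense subspace of $L^p(\RR)$, because the normalized dilates form an approximate identity.

\begin{example}
Monotone sigmoids are admissible by means of $\Delta^1_1\phi$. ELU, Softplus and LeakyReLU are admissible by means of $\Delta_1^2\phi$ \cite[Section 3]{WQ}. The function $\relu^k$ is admissible by means of $\Delta_1^{k+1}\phi$, which is a multiple of a B-spline.
\end{example}

\paragraph{The width function}
Given $f$, $p$ and $\epsilon$, let $\W_\phi(R)$ be the least width of a shallow $\phi$ network $F$ with $\|F-f\|_{L^p(Q_R)}\le\epsilon$, or $\infty$ if there is none. Put
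\begin{align*}
\beta=\begin{cases}n-1,&1\le p\le2,\\ \max\left\{\frac{2n}p-1,\frac{n-1}{p-1}\right\},&2\le p<\infty,\end{cases}
\qquad\quad
\alpha_k=\beta+\frac{\max\{2/p-1,0\}}{k+1}.
\end{align*}
In the definition of $\beta$, the first term of the maximum is the larger one for $2\le p\le n$.

\begin{theorem}\label{main}
Let $n\ge2$, $1\le p<\infty$, $f\in L^p(\RR^n)$ and $0<\epsilon<\|f\|_p$. The following statements hold as $R\to\infty$.
\begin{enumerate}
\item[(a)] For every activation function, $\W_\phi(R)\ge cR^\beta$.
\item[(b)] If $p\ge2$ and $\phi$ is admissible, then $\W_\phi(R)\asymp R^\beta$.
\item[(c)] If $\phi=\relu^k$, then $\W_\phi(R)\asymp R^{\alpha_k}$. If $\phi$ is LeakyReLU, then $\W_\phi(R)\asymp R^{\alpha_1}$.
\item[(d)] If $p<2$ and $\phi$ is the logistic function or Softplus, then $\W_\phi(R)=R^{n-1+o(1)}$.
\end{enumerate}
\end{theorem}

The upper bounds are Theorems \ref{upper2} and \ref{upper1}, and the lower bounds are Theorems \ref{lowerridge} and \ref{lowerrelu}. LeakyReLU needs no separate treatment. Its networks differ from ReLU networks by affine functions, and on $Q_R$ an affine function costs two neurons of either kind.

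\section{Approximation capabilities}
In this section, we prove the upper bounds. We first reduce them to a special family of targets.

\subsection{A dense family of ridge integrals}
For a real $\kappa\in C_c^\infty(\RR^d)$ and a function $g$ on $\RR$, put
\[
A_\kappa g(s,y)=\int_{\RR^d}\kappa(a)\,g(s+\ip ay)\,da .
\]
The Fourier transform of $A_\kappa g$ in $s$ is $\widehat g(\tau)\widehat\kappa(-\tau y)$, and its full Fourier transform is
\begin{align}\label{atomFT}
(2\pi)^d\,|\tau|^{-d}\,\widehat g(\tau)\,\kappa(\xi'/\tau).
\end{align}
We call $A_\kappa g$ an \emph{atom} if $g$ is real and $\widehat g\in C_c^\infty(\RR\setminus\{0\})$. Atoms and their translates belong to the space $\mathscr S_0$ of real Schwartz functions whose Fourier transform has compact support in $\{\tau\ne0\}$. For each atom we fix $\varrho>0$ so small that $e^{i\varrho\tau}\ne1$ on $\supp\widehat g$, and write
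\begin{align}\label{g0}
g=\Delta^d_\varrho g_0,\qquad g_0\text{ real},\quad \widehat{g_0}\in C_c^\infty(\RR\setminus\{0\}).
\end{align}

\begin{lemma}\label{dense}
The translates of atoms span a dense subspace of $L^p(\RR^n)$ for $1<p<\infty$, and of $C_0(\RR^n)$. If permutations of the coordinates are also allowed, their closed span in $L^1(\RR^n)$ contains every function with integral zero.
\end{lemma}
\begin{proof}
Let $h$ be an element of the dual space that annihilates all translates of atoms. The functions (\ref{atomFT}) have no common zero outside $\{\tau=0\}$, so $\widehat h$ is supported in this hyperplane. If $\widehat u\in C_c^\infty$, then some power of $\tau$ annihilates $\widehat h\,\widehat u$, and hence $h*u$ is a polynomial in $s$. When $h\in L^q$ with $q<\infty$, or $h$ is a finite measure, this forces $h*u=0$. Therefore $h=0$. In the $L^1$ case, $h$ is bounded and $\widehat h$ is supported at the origin, so $h$ is constant. The Hahn--Banach theorem gives all the claims.
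\end{proof}

\subsection{Neural networks with random directions}
For $p\ge2$ we sample the directions, following Maurey and Barron \cite{Barron}. We use Rosenthal's inequality \cite{Rosenthal}: independent centered random variables satisfy
\[
\EE\Big|\sum X_i\Big|^p\le C_p\Big(\sum\EE X_i^2\Big)^{p/2}+C_p\sum\EE|X_i|^p\qquad(p\ge2).
\]
Its two terms produce the two terms in $\beta$.

\begin{theorem}\label{upper2}
Let $2\le p<\infty$, $f\in L^p(\RR^n)$, $\epsilon>0$, and let $\phi$ be admissible. For $R\ge2$ there is a shallow $\phi$ network $F$ of width at most $CR^\beta$ with $\|F-f\|_{L^p(\Omega_R)}\le\epsilon$.
\end{theorem}
\begin{proof}
A fixed translation changes $R$ by a bounded amount. By Lemma \ref{dense}, we may therefore assume that $f=A_\kappa g$ is an atom. The operator $A_\kappa\Delta_\varrho^d$ is bounded from $L^\infty(\RR)$ to $L^\infty(\RR^n)$. By (\ref{atomFT}) it is bounded from $L^2(\RR)$ to $L^2(\RR^n)$, because $|e^{i\varrho\tau}-1|^{2d}|\tau|^{-d}$ is bounded. Hence it is bounded from $L^p(\RR)$ to $L^p(\RR^n)$. Approximate $g_0$ in $L^p(\RR)$ by a bounded integrable network and apply $\Delta^d_\varrho$. We obtain a bounded integrable $\phi$ network $\gamma$ on $\RR$, independent of $R$, with $\|A_\kappa\gamma-f\|_p\le\epsilon/2$.

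Let $a$ be uniformly distributed on a cube $E\supset\supp\kappa$, and put $X(s,y)=|E|\kappa(a)\gamma(s+\ip ay)$. Then $\EE X=A_\kappa\gamma$, and
\[
\int_\RR\EE X^2\,ds\le C,\qquad\int_\RR\EE|X|^p\,ds\le C,\qquad\EE X^2\le\frac C{1+|y|}.
\]
The last bound follows by integrating over $a$ in the direction of $y$. Let $F$ be the average of $N$ independent copies of $X$. By Rosenthal's inequality,
\[
\EE\|F-A_\kappa\gamma\|^p_{L^p(\Omega_R)}\le CN^{-p/2}\int_{[-R,R]^d}(1+|y|)^{1-p/2}dy+CN^{1-p}R^d .
\]
The integral is $O(R^{n-p/2})$ if $p<2n$ and $O(\log R)$ otherwise, so it is always $O(R^{p\beta/2})$. Moreover $R^d\le R^{(p-1)\beta}$. For $N=\lceil TR^\beta\rceil$ the right side is at most $C(T^{-p/2}+T^{1-p})$. This is less than $(\epsilon/2)^p$ for a large fixed $T$, and then some realization of $F$ has the required properties.
\end{proof}

\subsection{Neural networks with directions on a grid}
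For $p<2$ we discretize the directions first and the profile afterwards, a scheme used by Petrushev \cite{Petrushev} in $L^2$. For $M\ge1$, put
\[
A^M_\kappa g(s,y)=M^{-d}\sum_{a\in M^{-1}\ZZ^d}\kappa(a)\,g(s+\ip ay).
\]
This sum has at most $CM^d$ terms. Passing from $L^2$ to $L^p$ by H\"older's inequality would lose the factor $R^{n(1/p-1/2)}$. On a grid, the exponent of the loss does not depend on the dimension.

\begin{lemma}\label{grid}
Let $1\le p\le2$ and $M\ge R\ge1$. If $u$ is continuous and $\widehat u\in L^1\cap L^2$, then
\[
\|A^M_\kappa\Delta_\varrho^du\|_{L^p(Q_R)}\le CR^{2/p-1}\big(\|\widehat u\|_1+\|\widehat u\|_2\big).
\]
\end{lemma}
\begin{proof}
The Fourier transform of $G=A_\kappa^M\Delta^d_\varrho u$ in $s$ is $(e^{i\varrho\tau}-1)^d\,\widehat u(\tau)D(\tau y)$, where, by Poisson summation,
\begin{align}\label{D}
D(\eta)=M^{-d}\sum_a\kappa(a)e^{i\ip a\eta}=\sum_{m\in\ZZ^d}\widehat\kappa(2\pi Mm-\eta).
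\end{align}
The function $D$ is bounded by $C$ and is $2\pi M$-periodic in each variable. The integral of $|D|$ over a period cell is at most $\|\widehat\kappa\|_1$. Since $M\ge R$,
\[
\int_{[-R,R]^d}\big(|D(\tau y)|+|D(\tau y)|^2\big)dy\le C|\tau|^{-d}(1+|\tau|)^d .
\]
The right side becomes bounded after multiplication by $|e^{i\varrho\tau}-1|^d$. Fourier inversion gives $\int_{[-R,R]^d}|G(s,y)|dy\le C\|\widehat u\|_1$ for every $s$, so $\|G\|_{L^1(Q_R)}\le CR\|\widehat u\|_1$. Plancherel's theorem gives $\|G\|_{L^2(Q_R)}\le C\|\widehat u\|_2$. We conclude by the inequality $\|G\|_{L^p}\le\|G\|_{L^1}^{2/p-1}\|G\|_{L^2}^{2-2/p}$.
\end{proof}

We say that $\phi$ has \emph{order} $\ell$ if $\phi=\relu^k$ and $\ell=k+1$, or if $\phi$ is the logistic function or Softplus and $\ell\ge2$ is any integer. The next lemma is a form of spline quasi-interpolation \cite{SF}, with a mesh that becomes coarser away from the origin.

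\begin{lemma}\label{spline}
Let $\phi$ have order $\ell$, and let $g_0$ be as in (\ref{g0}). For every $K\ge1$ there is an integrable $\phi$ network $v$ on $\RR$, of width at most $CK$, with $\|\widehat v-\widehat{g_0}\|_1+\|\widehat v-\widehat{g_0}\|_2\le CK^{-\ell}$.
\end{lemma}
\begin{proof}
First let $\phi=\relu^k$, and fix an integer $L\ge k+1$. The centered B-spline $B$ of degree $k$ is a combination of $k+2$ translates of $\phi$, and $\widehat B(\tau)=(\sin(\tau/2)/(\tau/2))^{k+1}$. Let $T$ be the Taylor polynomial of $1/\widehat B$ of order $L-1$ at $0$. It is real and even, and $|T(\tau)\widehat B(\tau)-1|\le C|\tau|^L$ on $\RR$.

Using the integer translates of a smooth cutoff, write $g_0=\sum_{m\in\ZZ}\gamma_m$ with $\supp\gamma_m\subset[m-1,m+1]$. Put $K_m=\lceil K/(1+m^2)\rceil$, and define $u_m$ by $\widehat{u_m}(\tau)=T(\tau/K_m)\widehat{\gamma_m}(\tau)$. Then $u_m$ is real and supported in $[m-1,m+1]$. Both $\widehat{\gamma_m}$ and $\widehat{u_m}$ decay faster than any power of $(1+|m|)(1+|\tau|)$, uniformly in $K$. Set
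\[
v=\sum_{|m|\le K}v_m,\qquad v_m(t)=\sum_{j\in\ZZ}u_m(j/K_m)\,B(K_mt-j).
\]
The width of $v$ is at most $C\sum_{|m|\le K}K_m\le CK$. By Poisson summation,
\[
\widehat{v_m}(\tau)=\widehat B(\tau/K_m)\sum_{j\in\ZZ}\widehat{u_m}(\tau-2\pi jK_m).
\]
The term $j=0$ differs from $\widehat{\gamma_m}(\tau)$ by at most $C|\tau/K_m|^L|\widehat{\gamma_m}(\tau)|$. For $j\ne0$ and $\tau'=\tau-2\pi jK_m$, periodicity of $|\sin|$ gives
\[
|\widehat B(\tau/K_m)|\le\Big(\frac{|\tau'|}{\max\{|\tau|,|\tau'|\}}\Big)^{k+1}\le\Big(\frac{|\tau'|}{|j|K_m}\Big)^{k+1}.
\]
We have $K_m^{-1}\le(1+m^2)/K$. Including the omitted pieces with $|m|>K$, we obtain
\[
|\widehat v(\tau)-\widehat{g_0}(\tau)|\le\frac{CK^{-L}}{(1+|\tau|)^2}+C\sum_{m}\sum_{j\ne0}\frac{(1+|m|)^{-2L-2}}{(|j|K_m)^{k+1}(1+|\tau-2\pi jK_m|)^L}.
\]
The $L^1$ and $L^2$ norms of the right side are $O(K^{-k-1})$, as required. Since $K_m\le(1+|\tau|)(1+|\tau'|)$ for $j\neq 0$, the same estimate gives
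\begin{align}\label{lowfreq}
|\widehat v(\tau)-\widehat{g_0}(\tau)|\le CK^{-L}(1+|\tau|)^L .
\end{align}

Now let $\phi$ be Softplus or the logistic function. Then $\phi''$ is a Schwartz function and $\phi=\relu*\phi''$. The Fourier transform of $\phi''$ is $\pi\tau/\sinh\pi\tau$ or $i\pi\tau^2/\sinh\pi\tau$, respectively, and has no zero outside the origin. Hence $g_0=g_1*\phi''$ with $g_1$ of the same type as $g_0$. Apply the first part to $g_1$ with $k=1$ and $L=\ell$, and convolve the resulting ReLU network with $\phi''$. This gives a $\phi$ network of the same width, and (\ref{lowfreq}) gives the required error.
\end{proof}

With the above lemmas, we prove

\begin{theorem}\label{upper1}
Let $1\le p<2$, $f\in L^p(\RR^n)$, $\epsilon>0$, and let $\phi$ have order $\ell$. For large $R$,
\[
\W_\phi(R)\le CR^{\,d+(2/p-1)/\ell}.
\]
\end{theorem}
\begin{proof}
Consider an atom $\Psi=A_\kappa g$ with $\supp\widehat g\subset[-\tau_1,\tau_1]$ and $\tau_1\ge1$. Given $r,K\ge1$, put $M=\tau_1r$. The Fourier transform of $A_\kappa^Mg-\Psi$ in $s$ is $\widehat g(\tau)$ times the sum of the terms $m\ne0$ of (\ref{D}) at $\eta=\tau y$. On $Q_r$ the coordinates of $\tau y$ are at most $M$ in modulus, so $A^M_\kappa g-\Psi=O(r^{-\infty})$ there. Take $v$ from Lemma \ref{spline}. By Lemma \ref{grid}, the network $F=A_\kappa^M\Delta_\varrho^dv$ satisfies
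\begin{align}\label{atomest}
\text{width}(F)\le Cr^dK,\qquad\|F-\Psi\|_{L^p(Q_r)}\le C\big(r^{2/p-1}K^{-\ell}+r^{-1}\big).
\end{align}
Take $r=2R$ and $K=TR^{(2/p-1)/\ell}$ with $T$ large and fixed. Together with Lemma \ref{dense}, this proves the theorem for $p>1$, and for $p=1$ when $\int f=0$.

It remains to treat, for $p=1$, a single function $G$ with $\int G=1$. Let $\zeta_1,\dots,\zeta_n$ be a smooth partition of unity on $\RR^n\setminus\{0\}$, even and homogeneous of degree zero, with $|\xi|\le C|\xi_i|$ on $\supp\zeta_i$. Let $\gamma\in C_c^\infty(\RR)$ be even and equal to $1$ near $0$. Define
\[
\widehat G(\xi)=\sum_{i=1}^n\zeta_i(\xi)\gamma(\xi_i),\qquad G_j=2^{-jn}G(2^{-j}\,\cdot\,).
\]
Then $\widehat G$ is smooth, compactly supported and equal to $1$ near $0$. By (\ref{atomFT}), $\Psi=G_0-G_1$ is a sum of $n$ atoms with permuted coordinates, so (\ref{atomest}) holds for $\Psi$. With $J=\lfloor\frac32\log_2R\rfloor$,
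\[
G=\sum_{0\le j<J}2^{-jn}\Psi(2^{-j}\,\cdot\,)+G_J,\qquad\|G_J\|_{L^1(Q_R)}\le CR^{-n/2}.
\]
For the $j$-th term, apply (\ref{atomest}) with $r_j=2^{-j/2}R\ge R^{1/4}$ and $K_j=T2^{j/4}r_j^{1/\ell}$, and dilate the resulting network. The dilation preserves $L^1$ norms, and $2^jQ_{r_j}\supset Q_R$. The errors add up to at most $C(T^{-\ell}+R^{-1/4})$, and the widths add up to at most $CTR^{d+1/\ell}$. A large fixed $T$ completes the proof.
\end{proof}

\section{Inexpressivity}
In this section, we prove the lower bounds. Fix $1\le p<\infty$, $f\in L^p(\RR^n)$ and $0<\epsilon<\|f\|_p$. By Lemma \ref{dense} and duality, there is $\psi\in\mathscr S_0$ with $\|\psi\|_q=1$ and $\int f\psi>\epsilon$. Hence there is $c_0>0$ such that, for large $R$, every $F$ with $\|F-f\|_{L^p(Q_R)}\le\epsilon$ satisfies
\begin{align}\label{start}
\|F\|_{L^p(Q_R)}\le2\|f\|_p,\qquad\int_{Q_R}F\psi\ge c_0 .
\end{align}
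We show that if $F$ is too narrow, then a small perturbation of $\psi$ in $L^q$ is essentially orthogonal to $F$.

\subsection{The inexpressivity of short sums of ridge functions}
We need two lemmas. The first is a trace argument of a kind familiar from lower bounds for quadrature formulas, whose connection with ridge functions was used by Oskolkov \cite{Osk}.

\begin{lemma}\label{fool}
Let $S$ be a sphere or a torus with its invariant probability measure. Let $\mathcal H\ne0$ be a finite-dimensional space of continuous complex functions on $S$, invariant under rotations or translations, respectively. Given $N$ points of $S$, there is a finite sum $P$ of functions $|Y|^2$, $Y\in\mathcal H$, which vanishes at these points and satisfies
\[
0\le P\le1,\qquad\int_S(1-P)\le\frac N{\dim\mathcal H}.
\]
\end{lemma}
\begin{proof}
For an orthonormal basis $(Y_j)$ of $\mathcal H$, the function $\sum|Y_j|^2$ does not depend on the basis. It is therefore invariant, and equals $\dim\mathcal H$. The functions that vanish at the given points form a subspace of codimension at most $N$. Let $P$ be the sum of $|Y_j|^2/\dim\mathcal H$ over an orthonormal basis of this subspace.
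\end{proof}

The second lemma will be used in both $\RR^n$ and $\RR^{n+1}$. Fix a smooth radial probability density $\nu$, supported in the unit ball, with $\widehat\nu\ge0$. A convolution square has this property. Then $0\le\widehat\nu<1$ outside the origin.

\begin{lemma}\label{kernel}
There is a distribution $E$, supported in the closed unit ball, with $-\Delta E=\delta-\nu$. If $Y$ is a homogeneous polynomial of degree $2m$, then
\[
Y(\xi)\widehat E(\xi)^m=Y(\xi/|\xi|)\,(1-\widehat\nu(\xi))^m
\]
is the Fourier transform of a distribution supported in the closed ball of radius $m$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the fundamental solution of $-\Delta$, and put $E=\Gamma-\Gamma*\nu$. By the mean value property, $E$ vanishes outside the unit ball. The second distribution is $Y(-i\partial)E^{*m}$.
\end{proof}

\begin{theorem}\label{lowerridge}
Let $F(x)=\sum_{i=1}^Ng_i(\ip{\theta_i}x)$, where the $\theta_i$ are unit vectors and the $g_i$ are locally bounded Borel functions. If $R$ is large and $\|F-f\|_{L^p(Q_R)}\le\epsilon$, then $N\ge cR^\beta$.
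\end{theorem}
\begin{proof}
Put $u=1-\widehat\nu$. Fix an integer $L$ with $Lu\ge2$ on $\supp\widehat\psi$, and let $m=\lfloor R/(2L)\rfloor$. The homogeneous polynomials of degree $m$ form a space of dimension at least $cR^d$. Lemma \ref{fool} gives a homogeneous polynomial $P$ of degree $2m$ that vanishes at every $\theta_i$, such that on the unit sphere $\chi=1-P$ satisfies
\[
0\le\chi\le1,\qquad\int\chi\le C\Theta,\qquad\text{where }\Theta=N/R^d .
\]
Define a distribution $J$ by
\[
\widehat J(\xi)=P(\xi/|\xi|)\sum_{j=m}^{Lm}\binom{Lm}ju(\xi)^j(1-u(\xi))^{Lm-j}.
\]
Every term contains the factor $u^m$. By Lemma \ref{kernel}, $J$ is supported in the ball of radius $Lm\le R/2$. We have $0\le\widehat J\le1$, and $\widehat J$ vanishes on the lines $\RR\theta_i$. On $\supp\widehat\psi$, the sum is the probability that a binomial variable with mean at least $2m$ is at least $m$. By Hoeffding's inequality, it is at least $1-e^{-2m/L}$ there.

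Let $\psi_R=\psi\,\zeta(\cdot/R)$, where $\zeta$ is smooth, equals $1$ near $0$, and is supported in the ball of radius $1/2$. The smooth function $h=J*\psi_R$ is supported in $Q_R$, and $\widehat h$ vanishes on each line $\RR\theta_i$. Thus $h$ has integral zero on every hyperplane orthogonal to $\theta_i$, and $\int Fh=0$. Define $\psi^\chi$ by $\widehat{\psi^\chi}(\xi)=\chi(\xi/|\xi|)\widehat\psi(\xi)$. Since $\|\widehat{\psi_R}-\widehat\psi\|_1=O(R^{-\infty})$, we have $h=\psi-\psi^\chi+O(R^{-\infty})$ uniformly. By (\ref{start}) and H\"older's inequality,
\begin{align}\label{big}
\|\psi^\chi\|_{L^q(Q_R)}\ge c .
\end{align}
On the other hand,
\[
\|\psi^\chi\|_\infty\le C\Theta,\qquad\|\psi^\chi\|_2\le C\Theta^{1/2},\qquad\|\psi^\chi\|_{L^1(Q_R)}\le CR^d\Theta=CN .
\]
The first two bounds follow from Fourier inversion and Plancherel's theorem. For the third, polar coordinates give $\psi^\chi(x)=C\int\chi(\theta)\gamma_\theta(\ip\theta x)d\theta$, where the functions $\gamma_\theta(t)=\int_0^\infty\widehat\psi(\lambda\theta)\lambda^de^{i\lambda t}d\lambda$ are bounded in $L^1(\RR)$.

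If $p\le2$, interpolation between the first two bounds gives $\|\psi^\chi\|_q\le C\Theta^{1/p}$, and (\ref{big}) yields $N\ge cR^d$. If $p\ge2$, H\"older's inequality and interpolation between the last two bounds give, respectively,
\[
\|\psi^\chi\|_{L^q(Q_R)}\le CN^{1/2}R^{1/2-n/p},\qquad\|\psi^\chi\|_{L^q(Q_R)}\le CN^{1-1/p}R^{-d/p}.
\]
By (\ref{big}), $N\ge cR^{2n/p-1}$ and $N\ge cR^{d/(p-1)}$.
\end{proof}

\subsection{Control of unrestricted weights}
From now on $\phi=\relu^k$ and $\ell=k+1$. Let $F$ be a network of width $N\ge1$. By homogeneity, we may assume that $W_i=(w_i,b_i)$ is a unit vector of $\RR^{n+1}$. Then
\begin{align}\label{break}
\partial_s^\ell F=\sum_ic_i'\,\delta(\ip{w_i}x+b_i),\qquad c_i'=k!\,c_i\,w_{i,1}^\ell ,
\end{align}
where only the neurons with $w_{i,1}\ne0$ occur. We call their hyperplanes $\{\ip{w_i}x+b_i=0\}$ the \emph{break hyperplanes}. The individual coefficients $c_i'$ are not controlled by the size of $F$, but their smooth averages are.

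\begin{lemma}\label{stab}
There are an integer $L$ and a constant $C$, depending only on $n$ and $k$, with the following property. If $\mu$ is a smooth even function on the unit sphere of $\RR^{n+1}$, supported in $\{(w,b):|b|\le1/5\}$, then
\[
\Big|\sum_ic_i'\,\mu(W_i)\Big|\le CN^L\|\mu\|_{C^L}\|F\|_{L^1(Q_1)}.
\]
\end{lemma}
\begin{proof}
By scaling, it suffices to prove the bound $CN^L\|\mu\|_{C^L}$ when $\|F\|_{L^1(Q_1)}\le1$. Write $X=(x,x_0)\in\RR^{n+1}$, and let $B(\rho)$ be the closed ball of radius $\rho$ centered at $(0,1)$. The function $U(X)=\sum c_i\phi(\ip{W_i}X)$ equals $x_0^kF(x/x_0)$ for $x_0>0$, so $\|U\|_{L^1(B(1/2))}\le C$.

Let $Y$ be a homogeneous polynomial of degree $2m\ge2$ with $|Y|\le1$ on the unit sphere. Consider the measure
\[
V=\sum_ic_i'\,Y(W_i)\,\delta(\ip{W_i}X).
\]
Put $\sigma=\ell+n+2$, $\rho_j=\frac12-2^{-j-2}$, and
\[
M_j=\sup\{|\ip Vu|:\ u\in C^\infty,\ \supp u\subset B(\rho_j),\ \|u\|_{C^\sigma}\le1\}.
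\]
The sequence $M_j$ is bounded by the total variation of $V$ on $B(1/2)$, which is finite. We claim that
\begin{align}\label{M0}
M_0\le C(Nm)^\Lambda,\qquad\Lambda=(n+\sigma+1)(n+\sigma+3).
\end{align}

Fix $j$ and put $t=2^{-j-4}/m$. Define $J$ and $S$ on $\RR^{n+1}$ by
\[
\widehat J(\xi)=Y(\xi/|\xi|)(1-\widehat\nu(t\xi))^m,\qquad\widehat S(\xi)=1-(1-\widehat\nu(t\xi))^m .
\]
By Lemma \ref{kernel}, both are supported in the ball of radius $mt=2^{-j-4}$ about the origin. Differentiating term by term, we find $(-\Delta)^mV=Y(-i\partial)\partial_s^\ell U$. Convolve this identity with the compactly supported distribution whose Fourier transform is $|\xi|^{-2m}(1-\widehat\nu(t\xi))^m$. The result is
\begin{align}\label{split}
V=J*\partial_s^\ell U+G,\qquad G=S*V .
\end{align}
Let $B'=B(\rho_j+2^{-j-4})$, and note that $\rho_j+2\cdot2^{-j-4}=\rho_{j+1}<1/2$. Since $|\widehat J|\le1$, every test function $u$ supported in $B'$ satisfies
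\begin{align}\label{good}
|\ip{J*\partial_s^\ell U}u|\le C\|U\|_{L^1(B(1/2))}\big\||\xi|^\ell\widehat u\big\|_1\le C\|u\|_{C^\sigma}.
\end{align}
Since $0\le\widehat S(\xi)\le m\widehat\nu(t\xi)$, we have $\|S\|_{C^{\sigma+1}}\le Cmt^{-n-\sigma-2}$. Therefore
\begin{align}\label{grad}
|\nabla G|\le Cmt^{-n-\sigma-2}M_{j+1}\quad\text{on }B'.
\end{align}

We now use the fact that $V$ is supported on at most $N$ hyperplanes. Let $X\in B(\rho_j)$ and $0<r\le2^{-j-4}$. By comparing volumes, the ball of radius $r$ about $X$ contains a ball of radius $cr/N$ that meets none of the hyperplanes. Let $u$ be a smooth probability density supported in the smaller ball, with $\|u\|_{C^\sigma}\le C(N/r)^{n+\sigma+1}$. Then $\ip Vu=0$, so (\ref{split}) and (\ref{good}) give $|\int Gu|\le C(N/r)^{n+\sigma+1}$. By (\ref{grad}),
\[
|G(X)|\le C(N/r)^{n+\sigma+1}+Crmt^{-n-\sigma-2}M_{j+1}.
\]
By (\ref{split}) and (\ref{good}) again, $M_j$ obeys a bound of the same form. Choose $r=c\,t^{n+\sigma+2}/m$ with $c$ sufficiently small. We obtain
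\[
M_j\le C(Nm2^j)^\Lambda+2^{-\Lambda-1}M_{j+1}.
\]
Iterating this inequality and using the boundedness of $(M_j)$ proves (\ref{M0}).

Fix a smooth $u_0\ge0$, supported in $B(1/4)$ and positive in its interior. The function $\pi_0(W)=\int u_0(X)\delta(\ip WX)dX$ is smooth and even on the sphere, and is positive for $|b|<1/4$. Expand the smooth even function $\mu/\pi_0$, extended by zero, as $\sum_{m\ge0}Y_m$, where $Y_m$ is a spherical harmonic of degree $2m$. If $L\ge\Lambda$ is large enough, then $\|Y_m\|_\infty\le C(1+m)^{-\Lambda-2}\|\mu\|_{C^L}$. We regard the constant $Y_0$ as a multiple of $|W|^2$. By (\ref{M0}),
\[
\Big|\sum_ic_i'\mu(W_i)\Big|\le\sum_m\Big|\sum_ic_i'Y_m(W_i)\pi_0(W_i)\Big|\le C\sum_mN^\Lambda(1+m)^\Lambda\|Y_m\|_\infty\le CN^L\|\mu\|_{C^L}.\qedhere
\]
\end{proof}

The lemma allows us to use test functions that are not compactly supported.

\begin{proposition}\label{tails}
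Let $F$ be a $\relu^k$ network of width at most $R^n$ with $\|F\|_{L^p(Q_R)}\le C$. Let $H$ be a Schwartz function with integral zero on every break hyperplane of $F$. Suppose that, for all $i$ and $L$,
\begin{align}\label{decay}
|\nabla^iH(x)|\le C_{i,L}|x|^{-L}\qquad(|x|\ge R/10).
\end{align}
Then $\int_{Q_R}F\,\partial_s^\ell H=O(R^{-\infty})$, uniformly in $F$ and $H$.
\end{proposition}
\begin{proof}
Replace $F$ and $H$ by $F(R\,\cdot)$ and $H(R\,\cdot)$. The integral changes by a fixed power of $R$ and is now taken over $Q_1$, and $\|F\|_{L^1(Q_1)}\le C$. Let $\zeta$ be smooth, equal to $1$ for $|x|\le1/10$ and supported in $|x|\le1/8$. By (\ref{decay}), every Schwartz seminorm of $(1-\zeta)H$ is $O(R^{-\infty})$. It therefore suffices to estimate
\[
\int F\,\partial_s^\ell(\zeta H)=(-1)^\ell\sum_ic_i'\,\mathcal R(\zeta H)(W_i),\qquad\mathcal Ru(w,b)=\int u(x)\,\delta(\ip wx+b)\,dx .
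\]
On the unit sphere, $\mathcal R(\zeta H)$ vanishes for $|b|>1/8$. Let $\zeta_1$ be a smooth even function on the sphere, equal to $1$ for $|b|\le1/8$ and to $0$ for $|b|\ge1/5$. Since $\mathcal RH(W_i)=0$, we have $\mathcal R(\zeta H)(W_i)=-\mu(W_i)$, where $\mu=\zeta_1\mathcal R((1-\zeta)H)$. The map $u\mapsto\zeta_1\mathcal Ru$ is continuous from the Schwartz space to $C^L$. Hence $\|\mu\|_{C^L}=O(R^{-\infty})$, and Lemma \ref{stab} completes the proof.
\end{proof}

\subsection{The inexpressivity of narrow ReLU networks}

\begin{theorem}\label{lowerrelu}
Let $1\le p<2$, and let $F$ be a $\relu^k$ network of width $N$. If $R$ is large and $\|F-f\|_{L^p(Q_R)}\le\epsilon$, then
\[
N\ge cR^{\,n-1+(2/p-1)/(k+1)}.
\]
\end{theorem}
\begin{proof}
We may assume $N\le R^n$. With a change of notation, write the break hyperplanes as $\{s+\ip{a_i}y=b_i\}$.

\smallskip\noindent\emph{Step 1: prescribing integrals over hyperplanes.}
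Let $\Phi(a,b)$ be a function whose Fourier transform $\widetilde\Phi(a,\tau)$ in $b$ belongs to $C_c^\infty(\RR^d\times(\RR\setminus\{0\}))$. Define
\begin{align}\label{inv}
\mathcal I\Phi(s,y)=(2\pi)^{-n}\iint|\tau|^d\,\widetilde\Phi(a,\tau)\,e^{i\tau(s+\ip ay)}\,da\,d\tau,\qquad\mathcal U\Phi=\partial_s^\ell\,\mathcal I\Phi .
\end{align}
Then $\mathcal I\Phi$ is a Schwartz function with $\widehat{\mathcal I\Phi}(\tau,\tau a)=\widetilde\Phi(a,\tau)$. Consequently,
\begin{align}\label{slice}
\int_{\RR^d}\mathcal I\Phi(b-\ip ay,y)\,dy=\Phi(a,b),\qquad\|\mathcal U\Phi\|_2^2=(2\pi)^{-n}\iint|\tau|^{2\ell+d}|\widetilde\Phi|^2\,da\,d\tau .
\end{align}
From now on, $\Phi$ is the function given by $\widetilde\Phi(a,\tau)=(i\tau)^{-\ell}\widehat\psi(\tau,\tau a)$, so that $\mathcal U\Phi=\psi$. On $\supp\widetilde\Phi$, the variable $a$ is bounded and $0<\tau_0\le|\tau|\le\tau_1$.

\smallskip\noindent\emph{Step 2: the test function.}
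Put
\[
\omega=16\sqrt d\,(2\tau_1+1),\qquad r=\lfloor c_1R\rfloor,\qquad K=\lfloor c_2R^{(2/p-1)/\ell}\rfloor,
\]
where $c_1,c_2\in(0,1)$ will be chosen in this order. For large $R$ we have $1\le K\le R$. Let $Z=\{r+jr/K:0\le j<K\}^d$. This grid has $K^d$ points, and $r\le|z|\le2\sqrt d\,r$ for $z\in Z$.

For each $z\in Z$, apply Lemma \ref{fool} on the torus $(\RR/2\pi\ZZ)^{d+1}$ to the points $(a_i,\omega(b_i-\ip{a_i}z))$ and to the span of the characters with frequencies in $\{0,\dots,r-1\}^d\times\{0,\dots,K-1\}$. Let $P_z$ be the resulting function, and write
\[
\chi_z(a,b)=1-P_z\big(a,\omega(b-\ip az)\big)=\sum_{|j|<K}\chi_{z,j}(a)\,e^{ij\omega(b-\ip az)}.
\]
Then $0\le\chi_z\le1$ and $\chi_z(a_i,b_i)=1$. Each $\chi_{z,j}$ is a trigonometric polynomial with frequencies $\eta\in\ZZ^d\cap[-r,r]^d$ and coefficients of modulus at most $1$. The function $\chi_{z,0}$ is an average of $\chi_z$ over $b$. It takes values in $[0,1]$, and its mean is at most
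\[
\Theta=\frac N{Kr^d}.
\]
Since $\omega>\tau_1$, Step 1 applies to $\Phi\,(1-\chi_z)$. By (\ref{slice}), the function
\[
H=K^{-d}\sum_{z\in Z}\mathcal I\big(\Phi\,(1-\chi_z)\big)
\]
has integral zero on every break hyperplane.

\smallskip\noindent\emph{Step 3: localization.}
The function $H$ is a sum of at most $R^C$ terms, with bounded coefficients, of the form
\[
T(s,y)=\iint|\tau|^d\,\widetilde\Phi(a,\tau-j\omega)\,e^{i\tau s+i\ip a{\tau y+\eta-j\omega z}}\,da\,d\tau .
\]
Integration by parts in $a$ and in $\tau$ gives, respectively,
\begin{align}
|\nabla^iT|&\le C_{i,L}R^{d+i}\sup_\tau\,(1+|\tau y+\eta-j\omega z|)^{-L},\label{ibp1}\\
|\nabla^iT|&\le C_{i,L}R^{d+i}\sup_a\,(1+|s+\ip ay|)^{-L},\label{ibp2}
\end{align}
where the suprema are taken over the support of the integrand. If $j=0$, then $|\tau y+\eta|\ge\tau_0|y|-\sqrt d\,r$. If $\lambda\ge1$ and $\lambda/2\le|j|\le2\lambda$, then $|\tau|\ge\omega\lambda/4$ and
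\[
\tau y+\eta-j\omega z=\tau(y-z)+\big((\tau-j\omega)z+\eta\big),\qquad|(\tau-j\omega)z+\eta|\le\omega r/16 .
\]
In this case, therefore,
\begin{align}\label{tube}
|y-z|\ge\frac r{2\lambda}\quad\Longrightarrow\quad|\tau y+\eta-j\omega z|\ge\tfrac12|\tau||y-z|\ge\max\{r,|y-z|\}.
\end{align}
Choose $c>0$ so that $|y|\le c|x|$ implies $|s+\ip ay|\ge|x|/2$ on $\supp\widetilde\Phi$. If instead $|y|>c|x|$ and $|x|\ge C_0r$, with $C_0$ large and depending only on $\psi$ and $n$, then the preceding estimates give $|\tau y+\eta-j\omega z|\ge c'|x|$ for every $j$. Take $c_1=1/(10C_0)$. Then (\ref{ibp1}) and (\ref{ibp2}) imply (\ref{decay}), and Proposition \ref{tails} gives
\begin{align}\label{orth}
\int_{Q_R}F\,\partial_s^\ell H=O(R^{-\infty}).
\end{align}

\smallskip\noindent\emph{Step 4: the size of $\psi-\partial_s^\ell H$.}
Choose a smooth $\vartheta$, supported in $\{1/2\le|t|\le2\}$, such that $\sum_\lambda\vartheta(t/\lambda)=1$ for $|t|\ge1$, where $\lambda$ runs through $1,2,4,\dots$. Put
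\[
\chi_z^\lambda=\sum_j\vartheta(j/\lambda)\,\chi_{z,j}(a)\,e^{ij\omega(b-\ip az)},\qquad h_{z,\lambda}=\mathcal U(\Phi\chi_z^\lambda).
\]
Then
\begin{align}\label{decomp}
\psi-\partial_s^\ell H=K^{-d}\sum_z\mathcal U(\Phi\chi_{z,0})+\sum_{\lambda\le2K}K^{-d}\sum_zh_{z,\lambda}.
\end{align}
By (\ref{inv}) and (\ref{slice}), $\|\mathcal U(\Phi\chi_{z,0})\|_\infty\le C\Theta$ and $\|\mathcal U(\Phi\chi_{z,0})\|_2\le C\Theta^{1/2}$. Since $q>2$, the first average in (\ref{decomp}) has $L^q$ norm at most $C\Theta^{1/p}$.

The function $\chi_z^\lambda$ is the convolution of $\chi_z$ in $b$ with a kernel of fixed $L^1$ norm, so $|\chi_z^\lambda|\le C$. Thus $|\Phi\chi_z^\lambda|\le C(1+|b|)^{-2}$, and this product vanishes for $a$ outside a fixed bounded set. Its spectrum in $b$ lies in $\{\omega\lambda/4\le|\tau|\le3\omega\lambda\}$. On that set, the multiplier $(i\tau)^\ell|\tau|^d$ equals $\lambda^{d+\ell}$ times a fixed $C_c^\infty$ function of $\tau/\lambda$. Hence (\ref{inv}) and (\ref{slice}) give
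\begin{align}\label{piece}
|h_{z,\lambda}(s,y)|\le C\lambda^{d+\ell}\int_{|a|\le C}\frac{da}{(1+|s+\ip ay|)^2}\le\frac{C\lambda^{d+\ell}}{|y|},\qquad\|h_{z,\lambda}\|_2^2\le C\lambda^{2\ell+d}.
\end{align}
Let $E_{z,\lambda}=\{(s,y):|y-z|<r/(2\lambda)\}$. By (\ref{ibp1}) and (\ref{tube}), $h_{z,\lambda}=O(R^{-\infty})$ outside $E_{z,\lambda}$. Up to such an error, the $\lambda$-th term of (\ref{decomp}) is
\[
h_\lambda=K^{-d}\sum_zh_{z,\lambda}I_{E_{z,\lambda}}.
\]
On $E_{z,\lambda}$ we have $|y|\ge r/2$. Each point belongs to at most $(3K/\lambda)^d$ of the $K^d$ sets $E_{z,\lambda}$. By (\ref{piece}) and the Cauchy--Schwarz inequality,
\[
\|h_\lambda\|_\infty\le\frac{C\lambda^\ell}r,\qquad\|h_\lambda\|_2^2\le C\lambda^{-d}K^{-d}\sum_z\|h_{z,\lambda}\|_2^2\le C\lambda^{2\ell}.
\]
Since $1-2/q=2/p-1$, it follows that $\|h_\lambda\|_q\le C\lambda^\ell r^{1-2/p}$. Summing over $\lambda$, we obtain
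\begin{align}\label{size}
\|\psi-\partial_s^\ell H\|_{L^q(Q_R)}\le C\Theta^{1/p}+CK^\ell r^{1-2/p}+O(R^{-\infty}).
\end{align}

\smallskip\noindent\emph{Step 5: conclusion.}
By (\ref{start}), (\ref{orth}) and (\ref{size}),
\[
c_0\le C\Theta^{1/p}+Cc_2^\ell+O(R^{-\infty}),
\]
where $C$ does not depend on $c_2$. Choose $c_2$ with $Cc_2^\ell\le c_0/2$. For large $R$ we get $\Theta\ge c$, that is, $N\ge cKr^d$. This is the required bound.
\end{proof}

This completes the proof of Theorem \ref{main}. In part (d), we use that the order $\ell$ in Theorem \ref{upper1} can be taken arbitrarily large.

\section{Other domains and the benefit of depth}
In this section, we apply Theorem \ref{main} to the domains and architectures considered in \cite{WQ}. Since $Q_R\subset\Omega_R$, Theorems \ref{upper2} and \ref{lowerridge} show that $R^\beta$ is also the exact order on $\RR\times[-R,R]^{n-1}$, for $p\ge2$ and admissible $\phi$. This is the cost of the positive theorem of \cite{WQ} as the cylinder widens. On the product domains in its negative theorem, only the unbounded variables contribute to the exponent.

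\begin{corollary}
Let $1<p<\infty$ and $m\ge1$. Theorem \ref{main} remains true, with the same exponents, for $f\in L^p(\RR^n\times[0,1]^m)$ and approximation on $Q_R\times[0,1]^m$.
\end{corollary}
\begin{proof}
Let $z$ denote the bounded variable. The functions $\Psi(s+\ip az,y)$, with $\Psi$ a Schwartz function and $a\in\RR^m$, span a dense subspace. Indeed, suppose that $h\in L^q$ annihilates them. Differentiation at $a=0$ shows that each moment $h_\gamma(x)=\int z^\gamma h(x,z)dz$ satisfies $\partial_s^{|\gamma|}h_\gamma=0$. Since $h_\gamma\in L^q(\RR^n)$ and $q<\infty$, all the moments vanish, and $h=0$. The upper bounds follow by approximating finitely many functions $\Psi$ on $Q_{2R}$ and substituting $s+\ip az$ for $s$.

For the lower bounds, choose a finite sum $f'=\sum_jf_j(x)I_{E_j}(z)$, with disjoint sets $E_j$, so close to $f$ that $\epsilon+\|f-f'\|_p\le t\|f'\|_p$ for some $t<1$. Suppose that $F$ is within $\epsilon$ of $f$ on $Q_R\times[0,1]^m$. By Fubini's theorem, there are $j$ and $z\in E_j$ with $f_j\ne0$ and $\|F(\cdot,z)-f_j\|_{L^p(Q_R)}\le t\|f_j\|_p$. The slice $F(\cdot,z)$ is a network of the same width, and Theorem \ref{main} applies to each of the finitely many nonzero $f_j$.
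\end{proof}

By \cite[Section 5]{WQ}, a single ReLU network of depth 3 is within $\epsilon$ of $f$ on the whole of $\RR^n$. Together with Theorem \ref{main}(c), this gives

\begin{corollary}
Let $n\ge2$, $1\le p<\infty$, $f\in L^p(\RR^n)$ and $0<\epsilon<\|f\|_p$. For ReLU networks that approximate $f$ within $\epsilon$ in $L^p(Q_R)$, the ratio of the least number of neurons at depth 2 to the least number at depth 3 has exact order $R^{\alpha_1}$.
\end{corollary}

After a dilation, the same statement describes fine detail on a fixed cube.

\begin{example}
The tent function $\max\{0,1-R\sum_i|x_i|\}$ is a ReLU network of depth 3 with $2n+1$ neurons. To approximate it on $[-1,1]^n$ with relative error $1/2$, a shallow ReLU network needs a width of exact order $R^{n-1/2}$ in $L^1$, $R^{n-1}$ in $L^2$, and $R$ in $L^n$. A shallow logistic network needs $R^{n-1+o(1)}$ neurons in $L^1$.
\end{example}

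\end{document}
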